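# On the Necessity of an Invertible Preconditioner for Condition-Number-Free Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** KFAC learns linear representations at a condition-number-free rate. Its multi-task version inverts each task's sample covariance, and so needs about $d$ samples per task even when the shared representation has dimension $k<d$. We determine how far this requirement can be lowered. For Gaussian tasks whose unknown covariances have condition number $\kappa$, we show that $k+1$ samples per task suffice statistically. Statistical query algorithms of polynomial cost, however, need $\min\{(1-o(1))d,\ k\kappa^{\Omega(1)}\}$ samples per task. This holds when $8k\le d\le k^{O(1)}$ and $(\log d)^{\omega(1)}\le\kappa\le k$, and it is tight up to the exponent of $\kappa$. In particular, for $k$ proportional to $d$, efficient learning begins asymptotically at the sample size where the KFAC preconditioner becomes invertible.

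## 1 Introduction

Layer-wise preconditioners such as KFAC (Martens and Grosse, 2015) were designed to approximate curvature. Zhang et al. (2025) gave them a statistical justification. In linear representation learning, anisotropic inputs bias the gradient of the representation. Multiplying by the inverse sample covariance removes this bias and, together with a left preconditioner, yields a condition-number-free local convergence rate.

That guarantee requires batches of size $n\gtrsim d$. For a single task this is natural. With many tasks it is costly, since every task must then supply about as much data as it would need on its own. When all inputs are isotropic, one or two samples per task are enough (Tripuraneni et al., 2021; Duchi et al., 2022). When the covariances differ, empirical risk minimization needs only $n\gtrsim k$ (Zhang et al., 2024b), but it is a non-convex problem. We therefore ask:

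> *Can an efficient feature learner be insensitive to conditioning when no task has enough data to invert its preconditioner?*

We show that it cannot, for algorithms that access the tasks through approximate averages of arbitrary local computations.

**Contributions.**

- We prove an unconditional statistical query lower bound for well-specified, full-rank Gaussian tasks with perfectly conditioned heads (Section 3.1). For $k=\Theta(d)$ and $n\le0.99d$, it is superpolynomial as soon as $\kappa$ exceeds every power of $\log d$.
- We give three complementary upper bounds (Section 3.2). They show that the obstruction is computational, that it disappears at $n=d+4$, and that polynomial dependence of $n$ on $\kappa$ is the correct form.

Earlier work, including the sources of our techniques, is discussed in Appendix A.

**Notation.** We write $P_V$ for the orthogonal projector onto $V$, and $\operatorname{dist}(U,V)=\|P_UP_{V^\perp}\|$. Matrix norms are operator norms, and $\|f\|_2$ is the $L^2$ norm of a function. "Uniform" refers to Haar measure. The symbol $C$ denotes a universal constant whose value may change.

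## 2 Kronecker-Factored Preconditioning Across Tasks

An *instance* consists of a $k$-dimensional subspace $V\subset\mathbb R^d$ and a distribution over pairs $(\Sigma,w)$ such that
$$I\preceq\Sigma\preceq\kappa I,\qquad w\in V,\qquad\|w\|=1,\qquad\mathbb E[ww^\top]=P_V/k.\tag{1}$$
A *task* draws an unobserved pair $(\Sigma,w)$ and reveals $n$ independent samples
$$x_i\sim\mathsf N(0,\Sigma),\qquad y_i=w^\top x_i+\varepsilon_i,\qquad\varepsilon_i\sim\mathsf N(0,4),\tag{2}$$
stacked as $(X,y)$. The goal is to recover $V$.

Let $G\in\mathbb R^{k\times d}$ be the current representation. For task $t$, let $f_t$ be its fitted head, $\widehat{\mathcal L}_t$ its squared loss, and $\widehat\Sigma_t=X_t^\top X_t/n$. Zhang et al. (2025, Appendix B.3) propose the update
$$G_+=G-\eta\Big(\frac1T\sum_tf_tf_t^\top\Big)^{-1}\Big(\frac1T\sum_t\nabla_G\widehat{\mathcal L}_t\ \widehat\Sigma_t^{-1}\Big).\tag{3}$$
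When $n<d$, one could replace $\widehat\Sigma_t^{-1}$ by a damped inverse, a pseudoinverse, or a shrinkage estimator. Each variant computes something on every task and averages the results. The following model (Kearns, 1998) allows any such computation.

**Definition 2.1.** A *statistical query (SQ) algorithm of cost $N$* adaptively chooses at most $N$ functions $\phi(X,y)\in[-1,1]$ of an entire task. For each, it receives $\mathbb E\phi$ up to an adversarial error of at most $1/N$.

## 3 Feature Learning with Fewer Samples than Dimensions

### 3.1 A Lower Bound

**Theorem 3.1.** *There are universal constants $c,n_0>0$ with the following property. Suppose $n\ge n_0$, $k\le n<d$, $8k\le d$, and*
$$m:=\left\lfloor\frac{c\,\log\min\{\kappa,n\}}{\log\big(n\log n/\min\{k,d-n\}\big)}\right\rfloor\ge1.$$
*For every SQ algorithm of cost at most $n^{m/60}$, there are an instance and valid query answers for which its output satisfies $\operatorname{dist}(\widehat V,V)\ge0.9$ with probability at least $0.9$.*

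For example, take $k=d/100$, $n=0.99d$ and $\kappa\le d$. The bound is then $d^{\Omega(\log\kappa/\log\log d)}$ once $\kappa$ exceeds a fixed power of $\log d$. Hardness for $n<k$ follows from the case $n=k$, since samples can be discarded.

The proof is in Appendix B and has three parts.

1. Each task has a shifted Wishart covariance, and $w$ is a ridge regression solution. When $n<d$, the data retain almost no information about high-degree functions of the underlying Gaussian matrix.
2. We alter a uniform subspace so that it contains $w$, while preserving *exactly* all its low-degree invariants relative to the task.
3. The alteration involves only a few directions. High-degree functions of the subspace are therefore hidden as well.

### 3.2 Complementary Upper Bounds

**Proposition 3.2.** *Let $\alpha\in(0,1/2]$. On every instance, error $\operatorname{dist}(\widehat V,V)\le\alpha$ can be achieved:*

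1. *for $n\ge k+1$, by empirical risk minimization on $\operatorname{poly}(d,\kappa,1/\alpha)$ tasks, with probability $0.9$;*
2. *for $n\ge d+4$, by an SQ algorithm of cost $\operatorname{poly}(d,1/\alpha)$, independently of $\kappa$;*
3. *for $n\ge Ck\kappa\log(k\kappa/\alpha)$, by an SQ algorithm of cost $\operatorname{poly}(d,\kappa,1/\alpha)$.*

*The last two algorithms also run in polynomial time.*

These bounds use standard ideas (Appendix C). The second uses the right preconditioner in (3). Together with Theorem 3.1, they give the following characterization.

**Corollary 3.3.** *Let $d\to\infty$ with $8k\le d\le k^{O(1)}$ and $(\log d)^{\omega(1)}\le\kappa\le k$. An SQ algorithm of cost $d^{O(1)}$ that achieves error $1/2$ with probability $1/2$ on every instance requires*
$$n\ge\min\{k\kappa^\gamma,\ (1-\kappa^{-\gamma})d\},$$
*where $\gamma>0$ depends only on the two $O(1)$ exponents. Conversely, $n\ge\min\{Ck\kappa\log d,\ d+4\}$ suffices.*

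**Remark 3.4.** If each task's covariance is supplied, two samples per task suffice, because $\mathbb E[\Sigma^{-1}x_1y_1y_2x_2^\top\Sigma^{-1}]=P_V/k$. The hardness thus comes entirely from not knowing the preconditioner.

## 4 Discussion

The requirement of about $d$ samples per task in (3) reflects a computational barrier. With fewer samples, a polynomial-cost SQ learner must pay a power of the condition number, although statistically none is needed.

The result has three limitations. It concerns SQ algorithms and does not rule out all polynomial-time algorithms. It concerns learning from scratch, so it does not exclude faster local convergence from a supplied warm start. Finally, the hard instance makes $\Sigma$ and $w$ dependent. The optimal exponent of $\kappa$ remains open, as does the regime where $n$ and $\kappa$ are both large powers of $k$.

## A Extended Background and Related Work

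**Multi-task representation learning.** Zhang et al. (2024a) use per-task whitening of the gradient, with $n\gtrsim d$. Zhang et al. (2024b) remove this requirement for empirical risk minimization. The sharp linear regression rates of Cai et al. (2026) again assume $n\gtrsim d$. The spectral method of Niu et al. (2024) needs few samples per task, but targets the span of the vectors $\Sigma w$. Even and Massoulié (2025) analyze rank-constrained and nuclear-norm estimators. Aliakbarpour et al. (2024) show that $k+2$ samples per task suffice statistically for halfspaces. Proposition 3.2(1) is a simple regression analogue of their result.

**Computational lower bounds.** The closest results we know are the worst-case hardness of matrix completion (Hardt et al., 2014), which corresponds to singular designs, and the conditioning-dependent gap for sparse regression (Zhang et al., 2014). Bairaktari et al. (2023) prove multi-task hardness for Boolean classes. None of these covers full-rank Gaussian tasks, where $d+4$ samples per task make the problem easy.

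**Techniques.** Moment matching for SQ bounds follows Diakonikolas et al. (2017), and Latourelle-Vigeant and Misiakiewicz (2026) develop a harmonic approach. Braverman et al. (2020) use small Wishart eigenvalues and conditioning on matrix–vector queries. Near-orthogonality of alternating words is a quantitative form of Voiculescu's asymptotic freeness (see Mingo and Speicher, 2017). Topological proofs of exact moment matching appear in the theory of designs (Bondarenko et al., 2013). Bounding spherical averages through highest-weight vectors goes back to Clerc (1988).

## B Proofs and Additional Details for Section 3.1

We may assume $d\le8n$. Otherwise, construct the instance in dimension $8n$ and append independent standard Gaussian coordinates. After fixing $m$, replace $\kappa$ by $\min\{\kappa,d^{1/10}\}$. Define
$$\theta=\frac{\min\{k,d-n\}}d,\qquad D=\lceil\theta^{-1}\log^3d\rceil,\qquad\Lambda=D^m,$$
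$$\rho=\kappa^{-1/4},\qquad M=\lceil1/\rho\rceil,\qquad s=\lfloor d^{0.05}\rfloor.$$
The definition of $m$ gives $\Lambda\le\kappa^{40c}$ for large $n$. No constant $C$ below depends on $c$. We can therefore choose $c$ so that
$$\Lambda^C\le\kappa^{1/100}\tag{4}$$
for each of the finitely many constants that occur, and then take $n_0$ large. In particular,
$$\kappa\ge\log d,\qquad k\ge d/D\ge d^{0.99},\qquad m\le\tfrac1{10}\log d,\qquad M\Lambda^C\le s.$$
Facts D.1–D.5 are stated in Appendix D.

### B.1 Wishart Tasks

Let $\Omega=[Z,z]\in\mathbb R^{d\times(d+1)}$ have independent standard Gaussian entries. With $\delta=6/\kappa$, set
$$H=Z^\top Z/d,\qquad b=Z^\top z/d,\qquad\Sigma=I+H/\delta,$$
$$\bar w=\sqrt\delta\,(H+\delta I)^{-1}b,\qquad w=\bar w/\|\bar w\|.$$
Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. For $0\le j\le D$, define
$$Q_j=\mathsf U_{2j}(\sqrt H/2),\qquad v_j=\mathsf U_j(H/2-I)\,b.$$
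Both have degree $j$ in $H$, and $Q_0=I$.

A pair $(O_1,O_2)\in O(d)^2$ acts by $[Z,z]\mapsto O_1[ZO_2^\top,z]$, and acts on subspaces through $O_2$. "Invariant" refers to this action.

**Lemma B.1.** *There is an invariant event $\mathcal G$ of probability at least $e^{-3\log^2d}$ on which the following hold.*

1. *We have $I\preceq\Sigma\preceq\kappa I$, $\|Q_j\|\le CD$, and*
$$\big|\operatorname{tr}(Q_iQ_j)/d-\mathbf 1_{i=j}\big|+\big|\langle v_i,v_j\rangle-\mathbf 1_{i=j}\big|+|\langle v_j,w\rangle|\le D^C\rho.$$
2. *Let $\Gamma\in\mathbb R^{n\times d}$ be an independent standard Gaussian matrix. Given $\Omega$, a fixed randomized function of $\Gamma\Omega$ is within total variation $e^{-(\log^2d)/2}$ of the task (2).*

*Proof.* Let $\mu$ be the Marchenko–Pastur law. Let $\nu$ be the spectral measure of $ZZ^\top/d$ at the vector $z/\sqrt d$. Given $Z$, its weights are independent $\chi_1^2/d$ variables.

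By Fact D.1 and Kolmogorov's maximal inequality, the following hold with probability at least $1/2$. First, $\|H\|\le4+d^{-1/3}$. Second, the distribution functions of $\nu$ and of the empirical spectrum of $H$ are uniformly within $d^{-1/10}$ of that of $\mu$. We work on this event.

The polynomials $\mathsf U_{2j}(\sqrt x/2)$ are orthonormal for $\mu$, and the polynomials $\mathsf U_j(x/2-1)$ are orthonormal for $x\,d\mu$. All are bounded by $CD$ on $[0,4+d^{-1/3}]$. Since $b^\top g(H)b=\int xg(x)\,d\nu$, integration by parts bounds the first two errors by $D^Cd^{-1/10}$.

Put $\bar\sigma^2=\|z\|^2/d-b^\top(H+\delta I)^{-1}b$. Because $d^{-1/10}=o(\sqrt\delta)$, the same argument gives
$$\|\bar w\|^2=\int\frac{\delta x}{(x+\delta)^2}\,d\nu=\big(\tfrac12+o(1)\big)\sqrt\delta,\qquad\bar\sigma^2=\int\frac\delta{x+\delta}\,d\nu=(1+o(1))\sqrt\delta.$$
Also $|\langle v_j,\bar w\rangle|\le CD\sqrt\delta$, which completes part 1.

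Partition $[0,1]^2$ into squares of side $e^{-\log^2d}$. Obtain $\mathcal G$ by restricting $(\|\bar w\|,\bar\sigma)$ to its most likely square. Fix a value $(a,a')$ attained on $\mathcal G$.

With an independent standard Gaussian matrix $\Xi$, form
$$X=\Xi+\Gamma Z/\sqrt{\delta d},\qquad\bar y=\Gamma z/\sqrt d.$$
Given $\Omega$, this is a Gaussian regression sample with covariance $\Sigma$, coefficient $\bar w$ and noise variance $\bar\sigma^2$. Divide $\bar y$ by $a$ and add independent Gaussian noise of variance $4-(a'/a)^2>0$. The resulting law has KL divergence at most $d^Ce^{-2\log^2d}$ from (2). Pinsker's inequality gives part 2. ∎

The next lemma is where $n<d$ is essential.

**Lemma B.2.** *Suppose $h\in L^2$ satisfies $h(O\Omega)=h(\Omega)$ for all $O\in O(d)$ and is orthogonal to all polynomials of degree at most $D$. For any fixed $\Gamma\in\mathbb R^{n\times d}$ of rank $n$,*
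$$\|\mathbb E[h\mid\Gamma\Omega]\|_2\le e^{-\theta D/10}\|h\|_2.$$

*Proof.* By rotation, we may condition on the first $n$ rows. Conditional expectation and rotations both preserve Hermite degree. It therefore suffices to treat a single degree $q>D$. We remove one row at a time.

An $O(r)$-invariant unit-norm function of $r$ rows, of Hermite degree $q$, corresponds to an invariant unit tensor in $(\mathbb R^r)^{\otimes q}\otimes(\mathbb R^{d+1})^{\otimes q}$. Write $\langle\cdot\rangle$ for quadratic forms at this tensor. Integrating out row $r$ projects onto the kernel of
$$\mathcal N=\sum_{p=1}^q(e_re_r^\top)_p,$$
where the subscript $p$ indicates the factor acted on.

By invariance, we may replace $e_r$ by a uniform unit vector when computing moments. With $u=q/r$, this gives
$$\langle\mathcal N\rangle=u,\qquad\langle\mathcal N^2\rangle=u+\frac{\sum_{p\ne p'}\langle I+\mathsf S_{pp'}+\mathsf K_{pp'}\rangle}{r(r+2)}.$$
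Here $\mathsf S=\sum_{i,j}E_{ij}\otimes E_{ji}$ is the swap, $\mathsf K=\sum_{i,j}E_{ij}\otimes E_{ij}$, and $E_{ij}=e_ie_j^\top$.

Each operator $\sum_p(E_{ij}-E_{ji})_p$ annihilates the tensor. Summing the squared norms over $i<j$ yields
$$\sum_{p\ne p'}\langle\mathsf K_{pp'}\rangle=q(r-1)+\sum_{p\ne p'}\langle\mathsf S_{pp'}\rangle.$$
Hence $\langle\mathcal N^2\rangle\le2u+3u^2$. By Cauchy–Schwarz, the squared mass outside $\ker\mathcal N$ is at least $u/(2+3u)\ge D/(5d)$.

The projected function is $O(r-1)$-invariant, so we can repeat this step $d-n\ge\theta d$ times. ∎

### B.2 Planting the Representation

Put $\beta=k/d$. For a rank-$k$ projector $P$, define
$$R=R(P)=\frac{P-\beta I}{\sqrt{\beta(1-\beta)}}.$$
Then $\operatorname{tr}R=0$, $\|R\|\le D$, and $R^2=I+\tilde\beta R$ for a scalar $|\tilde\beta|\le D$.

For $\mathbf j\in\{1,\dots,D\}^q$, let $W_{\mathbf j}=RQ_{j_1}\cdots RQ_{j_q}$, with $W_\emptyset=I$. We consider two kinds of statistics of $P$:

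- *cycles* $\operatorname{tr}W_{\mathbf j}$, for $1\le q\le m$;
- *paths* $v_i^\top W_{\mathbf j}Rv_l$, for $0\le q<m$ and $0\le i,l\le D$.

We identify cycles that differ by a cyclic shift or reversal, and paths that differ by reversal, since their values agree. There are at most $\Lambda^C$ statistics.

**Lemma B.3.** *Let $\Omega$ be conditioned on $\mathcal G$, and let $V'$ be an independent uniform $k$-dimensional subspace. There are random subspaces $V,A,B$ and an event $\mathcal T$ such that the joint law of $(\Omega,V',V,A,B,\mathbf 1_{\mathcal T})$ is invariant and:*

1. *$\dim V=k$ and $w\in V$;*
2. *$\mathbb P(\mathcal T^c)\le e^{-d^{0.05}}$, and on $\mathcal T$ all cycles and paths of $V$ and $V'$ agree;*
3. *$A\perp B$ both have dimension $s$, and given $(\Omega,A,B)$, the subspace $V$ is uniform subject to $A\subset V\subset B^\perp$.*

*Proof.* Fix $\Omega\in\mathcal G$. Write $P'=P_{V'}$ and $R=R(P')$.

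We access $P'$ only through matrix–vector products. Call the span of the previous inputs and outputs the *explored space* $\mathcal E$. Any new product reduces to at most one product with a unit vector in $\mathcal E^\perp$. Almost surely, that vector has nonzero components in both $V'$ and $V'^\perp$. By induction and rotational invariance, after $a\le s$ such products:

$(*)$ The space $\mathcal E$ has dimension $2a$ and is preserved by $P'$. Given the past, the restriction of $P'$ to $\mathcal E^\perp$ is a uniform projector of rank $k-a$.

**Step 1: a nearly orthonormal family.** Let $Y_0=[g_1,\dots,g_M]$ be an independent uniform orthonormal frame. Define
$$K_0=[w,v_0,\dots,v_D,Q_1Y_0,\dots,Q_DY_0],$$
$$Y_\ell=RK_{\ell-1},\qquad K_\ell=[Q_1Y_\ell,\dots,Q_DY_\ell]\qquad(1\le\ell\le2m).$$
Let $\Theta=[Y_0,K_0,\dots,Y_{2m},K_{2m}]$, which has at most $M\Lambda^C\le s$ columns. Let $\mathcal T$ be the event
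$$\|\Theta^\top\Theta-I\|\le\Lambda^C\rho.\tag{5}$$

To bound its probability, consider a uniform frame $Y$ with at most $s$ columns in a fixed subspace of codimension at most $3s$. By Fact D.2, except with probability $e^{-\Omega(d^{0.1})}$, the matrix $[Y,Q_1Y,\dots,Q_DY]$ has two properties:

- Its Gram matrix is entrywise within $D^Cd^{-0.45}$ of $(\operatorname{tr}(Q_iQ_j)/d)_{ij}\otimes I$.
- Its inner products with any fixed list of $s$ vectors of norm at most $2$ are at most $D^Cd^{-0.45}$.

Since $sD^Cd^{-0.45}\le\rho$, Lemma B.1 shows that this matrix is orthonormal, and orthogonal to the list, up to operator error $D^C\rho$.

Let $e_\ell$ be the Gram error of the columns through $K_\ell$. We have just shown $e_0\le D^C\rho$.

Before computing $Y_{\ell+1}$, the explored space is spanned by $K_0,Y_1,\dots,K_{\ell-1},Y_\ell$. Let $\bar K$ be the orthonormal polar factor of $P_{\mathcal E^\perp}K_\ell$. Then $\|K_\ell-\bar K\|\le Ce_\ell$. By $(*)$ and Fact D.2, the matrix $L=\bar K^\top R\bar K$ has norm at most $D^Cd^{-0.4}$, with the same failure probability as above.

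The matrix $R\bar K-\bar KL$ has Gram matrix $I+\tilde\beta L-L^2$. Given the past, its polar factor $\bar Y$ is a uniform frame orthogonal to $\mathcal E$ and $\bar K$. Thus
$$\|Y_{\ell+1}-\bar Y\|\le CDe_\ell+\rho.$$
Applying the frame estimate to $\bar Y$, with the earlier columns as the list, gives $e_{\ell+1}\le D^C(e_\ell+\rho)$. Induction and a union bound prove (5) with the stated probability.

**Step 2: one rotation per statistic.** Work on $\mathcal T$, and write $x\wedge x'=xx'^\top-x'x^\top$. For a representative of each statistic $a$, define
$$S_a=\sum_{i=1}^Mg_i\wedge W_{\mathbf j}g_i\quad\text{for a cycle},\qquad S_a=v_i\wedge W_{\mathbf j}Rv_l\quad\text{for a path}.$$
These matrices are computed at $P'$ and then held fixed. Each equals $\Theta S_a^0\Theta^\top$, where $S_a^0$ is a signed partial matching of the columns. Hence $\|S_a\|\le2$ and $\operatorname{rank}S_a\le2M$.

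Let $\Phi(P)$ list all paths, together with all cycles divided by $M$. Set
$$P(t)=e^{\sum_at_aS_a}\,P'\,e^{-\sum_at_aS_a},\qquad\|t\|_\infty\le\sqrt\rho.$$
We compute the Jacobian of $\Phi(P(t))$ at zero. The derivative of $R$ in a direction $S$ is $SR-RS$.

*Cycles.* The derivative of $\operatorname{tr}W_{\mathbf j}$ is $\sum\operatorname{tr}(SW)$, where $W$ ranges over the words given by the $q$ cyclic shifts of $\mathbf j$ and the $q$ shifts of its reversal. For a cycle direction with word $W'$, (5) gives
$$\frac1M\operatorname{tr}(SW)=\frac1M\sum_i\big(\langle W'g_i,Wg_i\rangle-\langle g_i,WW'g_i\rangle\big)=\mathbf 1_{W=W'}+O(\Lambda^C\rho).$$
The indicator refers to equality of words. A path direction has rank two, so it contributes at most $\Lambda^C/M\le\Lambda^C\rho$.

*Paths.* Around each occurrence of $R$, write the path as $x^\top Rx'$, where $x,x'$ are columns of $K$-blocks. This occurrence contributes
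$$x^\top S(Rx')+x'^\top S(Rx).$$
By (5), each term equals the corresponding entry of $S^0$ up to $O(\Lambda^C\rho)$. Cycle directions match only $Y$-columns, so their entries here vanish. For the path direction $(i,\mathbf j,l)$, the entry is $1$ when the two columns are $v_i$ and $W_{\mathbf j}Rv_l$, and is $0$ otherwise. This occurs only for that same path, and then once or twice.

The Jacobian is therefore $J+O(\Lambda^C\rho)$, where $J$ is diagonal with entries at least $1$. Second derivatives are at most $\Lambda^C$. For cycles, this uses $\operatorname{rank}S_a\le2M$ and the division by $M$. Consequently, throughout the cube,
$$\Phi(P(t))-\Phi(P')=Jt+O(\Lambda^C\rho).\tag{6}$$

**Step 3: inserting $w$.** Define
$$\tilde P(t)=P(t)-\frac{P(t)ww^\top P(t)}{w^\top P(t)w}+ww^\top.$$
By (4) and (5), the denominator is $\beta+O(\Lambda^C\sqrt\rho)>0$. Thus $\tilde P(t)$ is a continuous family of rank-$k$ projectors whose ranges contain $w$.

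The difference $\Delta=R(\tilde P(t))-R(P(t))$ has norm at most $D$. It is supported on the plane spanned by $w$ and $R(P(t))w$. It therefore changes each normalized cycle by at most $\Lambda^C\rho$.

For a path, expand in $\Delta$. In each term containing $\Delta$, consider the vector to the left of the first occurrence and the vector to the right of the last. Each is within $\Lambda^C\sqrt\rho$ of a $K$-column other than $w$. The plane is spanned by vectors within $\Lambda^C\sqrt\rho$ of the columns $w$ and $Rw$. By (5), both outer vectors have projection at most $\Lambda^C\sqrt\rho$ onto it. The path therefore also changes by at most $\Lambda^C\rho$.

Combining these bounds with (6),
$$F(t):=\Phi(\tilde P(t))-\Phi(P')=Jt+O(\Lambda^C\rho).$$
By (4), the map $t\mapsto t-J^{-1}F(t)$ sends the cube $\|t\|_\infty\le\sqrt\rho$ into itself. Brouwer's theorem gives a zero of $F$.

On $\mathcal T$, choose the lexicographically first zero. Off $\mathcal T$, choose $t=0$, noting that $w^\top P'w>0$ almost surely. Let $V$ be the range of $\tilde P(t)$. This proves parts 1 and 2.

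**Step 4: the remaining randomness.** Apply $P'$ to every column of $\Theta$, and call the explored space $\mathcal E_0$. For each $t$, the matrix $\tilde P(t)-P'$ is now known and is supported on $\mathcal E_0$.

Expand each statistic in this difference. The resulting terms are determined by applying alternating words in $R,Q_1,\dots,Q_D$, with at most $m$ factors $R$, to the inputs and outputs spanning $\mathcal E_0$. Hence $F$, and the chosen $t$, are determined by at most $M\Lambda^C\le s$ products in total.

Add products with uniform random vectors until exactly $s$ have been made. With $\mathcal E$ the final explored space, set
$$A=V\cap\mathcal E,\qquad B=V^\perp\cap\mathcal E.$$
Both are determined by the past, and $V=A\oplus(V'\cap\mathcal E^\perp)$. Part 3 follows from $(*)$.

Every step uses $\Omega$ only through $(H,b)$ and commutes with $O_2$. This gives invariance. ∎

### B.3 Low-Degree and High-Degree Functions of the Subspace

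A function of $V$ has *degree at most $m$* if it is a polynomial of degree at most $m$ in the entries of $P_V$.

**Lemma B.4.** *If $f$ has degree at most $m$ and $p$ is a polynomial of degree at most $D$, then*
$$\mathbb E\big[(f(V)-f(V'))\,\mathbf 1_{\mathcal T}\,p(\Omega)\big]=0.$$

*Proof.* By invariance, we may replace $f(P)p(\Omega)$ by its average over $(O_1,O_2)$. By Fact D.3, the average is a polynomial in $\|z\|^2$, traces of words in $P,H$, and forms $b^\top(\text{word})\,b$. Each word has degree at most $m$ in $P$ and at most $D$ in $H$.

Express $P$ through $R$, internal powers of $H$ through the $Q_j$, and endpoint vectors through the $v_j$. A factor $Q_0$ between two copies of $R$ can be removed using $R^2=I+\tilde\beta R$. This lowers the number of factors $R$ without raising the degree in $H$.

By induction, and since $\operatorname{tr}R=0$, the average depends on $P$ only through cycles and paths. These agree on $\mathcal T$. ∎

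**Lemma B.5.** *If $f$ is orthogonal to all functions of degree at most $m$, then*
$$\|\mathbb E[f(V)\mid A,B]\|_2\le d^{-0.075m}\|f\|_2.$$

*Proof.* By invariance, $V$ is uniform. Given $V$, the subspaces $A\subset V$ and $B\subset V^\perp$ are uniform.

Let $V^\circ$ be a conditionally independent copy of $V$ given $(A,B)$. Define $\mathcal Mf(V)=\mathbb E[f(V^\circ)\mid V]$. The squared norm in the statement is $\langle f,\mathcal Mf\rangle$.

The operator $\mathcal M$ commutes with $O(d)$. It therefore acts as a scalar $\tau_\lambda$ on each space $\mathcal H_\lambda$ in Fact D.4. It suffices to prove $|\tau_\lambda|\le d^{-0.15m}$ for $|\lambda|>m$.

At $V_0=\operatorname{span}(e_1,\dots,e_k)$ we have $h_\lambda(V_0)=1$. Hence
$$\tau_\lambda=\mathbb E[h_\lambda(V^\circ)\mid V=V_0].$$
Since $\zeta^\top\zeta=0$ and $\zeta^*\zeta=I$, the matrix $\Psi(V^\circ)=\zeta^\top(2P_{V^\circ}-I)\zeta$ is a contraction. All its minors therefore have modulus at most $1$.

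Given $(A,B)$, the projector $P_{V^\circ}-P_A$ is uniform on $(A\oplus B)^\perp$, with mean
$$\frac{k-s}{d-2s}\,(I-P_A-P_B).$$
Apply Fact D.2 to $A$, to $B$, and then to this projector. Except with probability $e^{-d^{0.05}}$:

- every column $\zeta_i$ satisfies $\|P_A\zeta_i\|,\|P_B\zeta_i\|\le d^{-0.4}$;
- every entry of $\Psi(V^\circ)$ has modulus at most $d^{-0.4}$;
- every column of $\Psi(V^\circ)$ has norm at most $2\sqrt{k/d+o(1)}\le0.8$.

By Hadamard's inequality, the $j$th leading minor is at most $d^{-0.15j}$ for $j\le\sqrt d$, and at most $0.8^{\sqrt d}$ otherwise. Thus
$$|\tau_\lambda|\le d^{-0.15(m+1)}+0.8^{\sqrt d}+e^{-d^{0.05}}\le d^{-0.15m}.\qquad∎$$

### B.4 Proof of Theorem 3.1

The instance indexed by $V$ is the conditional law of $(\Sigma,w)$ given $V$ in Lemma B.3. By invariance, $w$ is then uniform on the unit sphere of $V$. Hence (1) holds.

Fix a query $\phi$ and put $\psi(\Omega)=\mathbb E[\phi(X,y)\mid\Omega]$. We claim that
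$$\big\|\mathbb E[\psi\mid V]-\mathbb E\psi\big\|_2\le d^{-m/15}.\tag{7}$$
It suffices to bound $\mathbb E[f(V)\psi(\Omega)]$ for mean-zero $f$ with $\|f\|_2\le1$. Write $f=f_0+f_1$, where $f_0$ is the projection onto functions of degree at most $m$.

**High degrees.** Lemma B.3(3) and Lemma B.5 give
$$|\mathbb E[f_1(V)\psi]|\le d^{-0.075m}.$$

**Low degrees.** Independence gives $\mathbb E[f_0(V')\psi]=0$. Define
$$h(\Omega)=\mathbb E\big[(f_0(V)-f_0(V'))\mathbf 1_{\mathcal T}\mid\Omega\big]$$
on $\mathcal G$, and set $h=0$ elsewhere.

Under the unconditioned Gaussian law, $h$ is left-invariant and $\|h\|_2\le2$. By Lemma B.4, it is orthogonal to all polynomials of degree at most $D$. Replace the task by the simulation of Lemma B.1(2), and apply Lemma B.2 for each $\Gamma$. We obtain
$$|\mathbb E[f_0(V)\psi]|\le2\sqrt{\mathbb P(\mathcal T^c)}+4e^{-(\log^2d)/2}+\frac{2e^{-\theta D/10}}{\mathbb P(\mathcal G)}=o(d^{-m}).$$
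The last step uses $\theta D\ge\log^3d$. This proves (7).

**Completing the bound.** Let the oracle answer $\mathbb E\psi$ whenever that answer is valid, and the true mean otherwise. Fix the algorithm's random seed and consider the run in which every answer is $\mathbb E\psi$. Its queries and output do not depend on $V$.

By (7), Chebyshev's inequality and a union bound, the actual run differs from this one with probability at most
$$N^3d^{-2m/15}\le d^{-m/12}.$$
Fix a unit vector $u$ in that run's output. Since $k/d\le1/8$, we have $\|P_Vu\|^2\le0.19$ with probability $1-o(1)$. This implies $\operatorname{dist}(\widehat V,V)\ge0.9$. Averaging over $V$ and the seed gives an instance on which the algorithm fails with probability at least $0.9$. ∎

## C Proofs and Additional Details for Section 3.2

### C.1 Proof of Proposition 3.2

Truncation lets one SQ query estimate the mean of any statistic with second moment at most $L$. Accuracy $\epsilon$ requires cost $O(1+L/\epsilon^2)$. By the Davis–Kahan theorem, it suffices in parts 2 and 3 to estimate $P_V/k$ within $\alpha/(Ck)$.

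For a subspace $U$, define
$$u=\arg\min_{u'\in U}\|w-u'\|_\Sigma,\qquad r=w-u,\qquad\mathcal L(U)=\mathbb E\|r\|_\Sigma^2,$$
where $\|r\|_\Sigma^2=r^\top\Sigma r$. Within a task, the residual $y-u^\top x$ is Gaussian, independent of $P_Ux$, and has variance $4+\|r\|_\Sigma^2$.

**Part 1.** Keep $k+1$ samples per task. Minimize the task average of $\ell_U=\min_{u'\in U}\|y-Xu'\|^2$ over $k$-dimensional $U$. There is one residual degree of freedom, so
$$\mathbb E\ell_U=4+\mathcal L(U),\qquad\mathcal L(V)=0,\qquad\mathcal L(U)\ge\operatorname{dist}(U,V)^2/k.$$
The loss is bounded by $\|y\|^2$. It can be computed from a basis of $U$ with polynomially many arithmetic operations and comparisons. Fact D.5 gives uniform error $\alpha^2/(3k)$, with probability $0.9$, from polynomially many tasks.

**Part 2.** Keep $d+4$ samples and let $\hat w=(X^\top X)^{-1}X^\top y$. Then
$$\mathbb E\big[\hat w\hat w^\top-4(X^\top X)^{-1}\big]=P_V/k.$$
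The inverse of a standard Wishart matrix with $d+4$ degrees of freedom has second moments polynomial in $d$. Since $\Sigma\succeq I$, so does this statistic, independently of $\kappa$.

**Part 3.** We combine greedy rank increments (Shalev-Shwartz et al., 2011) with products of independent estimates (Duchi et al., 2022).

Least squares on $\dim U+4$ samples gives an unbiased estimate $\hat u$ of $u$. One more sample gives the unbiased estimate $x(y-\hat u^\top x)$ of $g=\Sigma r$. Both have second moments $\operatorname{poly}(d,\kappa)$. Two independent copies therefore let us estimate $\mathbb E[gg^\top]$ and $\mathbb E[uu^\top]$, using $2\dim U+10$ samples per task.

Let $\Pi$ project onto $(U+V)\cap U^\perp$, which has dimension at most $k$. Since $g\perp U$ and $r\in U+V$,
$$\|r\|_\Sigma^2=\langle\Pi g,r\rangle\le\|\Pi g\|\,\|r\|_\Sigma.$$
Let $U_1$ be the top $k$-dimensional eigenspace of an $\epsilon$-accurate estimate of $\mathbb E[gg^\top]$. Then $\mathbb E\|P_{U_1}g\|^2\ge\mathcal L(U)-2k\epsilon$. Replacing $u$ by $u+P_{U_1}g/\kappa$ shows that
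$$\mathcal L(U+U_1)\le(1-1/\kappa)\,\mathcal L(U)+2k\epsilon/\kappa.$$

Start from $U=\{0\}$, for which $\mathcal L(U)\le\kappa$, and take $\epsilon$ to be a small multiple of $\alpha^2/k^3$. After $O(\kappa\log(k\kappa/\alpha))$ increments, $\mathcal L(U)\le\alpha^2/(Ck)^2$. The claim follows from
$$\|\mathbb E[uu^\top]-P_V/k\|\le2\sqrt{\mathcal L(U)}+\mathcal L(U).\qquad∎$$

### C.2 Proof of Corollary 3.3

Take $n=\lfloor\min\{k\kappa^\gamma,(1-\kappa^{-\gamma})d\}\rfloor$. For large $d$,
$$\kappa\le k\le n,\qquad\frac n{\min\{k,d-n\}}\le\kappa^\gamma,\qquad\log n\le\kappa^\gamma.$$
Thus $m\ge\lfloor c/(2\gamma)\rfloor$. Since $n\ge d^{\Omega(1)}$, a small enough $\gamma$ makes $n^{m/60}$ exceed the given polynomial cost. Smaller $n$ can only make the problem harder. The converse is Proposition 3.2. ∎

## D Auxiliary Results

**Fact D.1** (Bai et al., 2003). The empirical spectral distribution of $H$ is within Kolmogorov distance $O_{\mathbb P}(d^{-1/8})$ of the law
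$$d\mu=\frac1{2\pi}\sqrt{\frac{4-x}x}\,dx\quad\text{on }[0,4].$$
We also use the standard Gaussian bound $\mathbb P(\|Z\|>2\sqrt d+u)\le e^{-u^2/2}$.

**Fact D.2** (Meckes, 2019, Chapter 5). Let a function on $SO(r)$ be $L$-Lipschitz in Frobenius norm. Under Haar measure, it deviates from its mean by more than $Lu$ with probability at most $2e^{-\Omega(ru^2)}$. This applies to uniform frames with fewer than $r$ columns and to uniform projectors.

**Fact D.3** (first fundamental theorem; Procesi, 1976; Goodman and Wallach, 2009). A polynomial invariant under $\Omega\mapsto O\Omega$ is a polynomial in $\Omega^\top\Omega$. An $O(d)$-invariant polynomial in symmetric matrices $P,H$ and a vector $b$ is a polynomial in traces of words in $P,H$ and forms $b^\top(\text{word})\,b$. These representations respect the degree in each argument.

**Fact D.4** (James and Constantine, 1974; Goodman and Wallach, 2009, Chapter 12). For $k<d/2$, the complex $L^2$ space of the Grassmannian of $k$-planes in $\mathbb R^d$ is an orthogonal sum of pairwise inequivalent irreducible $O(d)$-modules $\mathcal H_\lambda$. They have highest weights $2\lambda$, where $\lambda$ ranges over partitions with at most $k$ parts.

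Let $\zeta\in\mathbb C^{d\times k}$ have columns $(e_j+\mathrm i\,e_{k+j})/\sqrt2$, and put $\Psi(V)=2\zeta^\top P_V\zeta$. With $\lambda_{k+1}=0$, a highest-weight vector of $\mathcal H_\lambda$ is
$$h_\lambda(V)=\prod_{j=1}^k\det\big(\Psi(V)_{1:j,\,1:j}\big)^{\lambda_j-\lambda_{j+1}}.$$
In particular, the functions in $\mathcal H_\lambda$ have degree at most $|\lambda|$.

**Fact D.5** (Goldberg and Jerrum, 1995; van der Vaart and Wellner, 1996). A class of functions with $p$ real parameters, each computable by $t$ arithmetic operations and comparisons, has pseudo-dimension $O(pt)$. If $E$ is an envelope for the class, the expected uniform deviation of its empirical means over $T$ independent observations is $O(\|E\|_2\sqrt{pt/T})$.
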